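\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Lyap}{\mathcal{L}}

\title{Nonlinear Attention Diffusion Oversmooths\\ at the Speed of the Heat Semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long attention can postpone oversmoothing in diffusion-based Graph Neural Networks (GNNs). Existing bounds for nonlinear attention on sparse graphs allow a delay exponential in the graph diameter. We prove that no such delay occurs when the attention score is Lipschitz, as it is for GAT, GATv2 and dot-product attention. Our constants depend only on $\kappa$, the Lipschitz constant times the diameter of the input features. They do not depend on the graph or on the feature dimension. On every undirected graph with spectral gap $\gamma$, nonlinear diffusion has an explicit Lyapunov functional, comparable to the feature variance, that decays at the full linear rate $e^{-2\gamma t}$. Deep attention networks with nonexpansive weights and activations likewise attain the exponent of graph convolution. On every directed graph, the feature diameter shrinks by a factor $\varepsilon$ within $O(e^\kappa/(1+\kappa)+\log(1/\varepsilon))$ mixing times of the random walk, which is optimal up to an absolute constant. If the walk on an undirected graph has cutoff, oversmoothing has cutoff at the same time. We also show that a reaction term needs strength of order $\gamma$ to sustain bounded, non-smooth features. The underlying fact is that the attention-driven walk has bounded relative entropy with respect to the ordinary walk, however long it runs.
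\end{abstract}

\section{Introduction}\label{sec:intro}
Deep GNNs tend to give all nodes nearly the same representation. For linear propagation this oversmoothing is well understood: its rate is a spectral gap \cite{oono,cai}. Zhao et al.~\cite{zhao} develop this picture for graph diffusion \cite{grand} by tracing oversmoothing to the ergodicity of an operator semigroup.

Attention \cite{gat} makes the propagation nonlinear. The weights are recomputed from the features, so the generator changes with time, need not be reversible, and has no fixed invariant measure. The features are still known to merge eventually \cite{wu23,wu24,zhao}. A network has finite depth, however, so the relevant question is when they merge. The available arguments use a lower bound on individual attention weights. On a path with $n$ nodes they guarantee oversmoothing only after a time exponential in $n$, whereas the heat equation needs time of order $n^2$. Wu et al.~\cite{wu23} leave open the possibility that attention oversmooths at a slower exponential rate than convolution. Zhao et al.~\cite{zhao} name the quantitative analysis of continuous nonlinear diffusion as an open problem.

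We answer both questions for Lipschitz attention scores. Such a score can favor one neighbor over another only if their features differ. But averaging features that differ destroys variance, and there is only a bounded amount of variance to destroy. The total deviation of attention from plain averaging is therefore bounded, regardless of the graph and of the depth. No symmetry or smallness of the score is needed, and the score may change with time.

In summary, the contributions are as follows.
(1) We prove that nonlinear diffusion contracts variance at the exact rate of the heat semigroup, with a graph-independent prefactor (Theorem~\ref{thm:gap}). We also obtain the exact exponent for deep attention networks (Theorem~\ref{thm:layers}).
(2) We determine the worst-case oversmoothing time, in units of the mixing time, up to an absolute constant (Theorem~\ref{thm:mix}). On graphs with cutoff we determine it to leading order (Theorem~\ref{thm:cutoff}).
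(3) We show how strong an ergodicity-breaking reaction term has to be (Theorem~\ref{thm:break}).
(4) We give matching lower bounds, and show that attention frozen at the input can be exponentially slower than attention that is recomputed (Sec.~\ref{sec:sharp}).

\subsection{Related Work}
\textbf{Rates of oversmoothing.}
Spectral rates for graph convolution with nonlinear activations are due to Oono and Suzuki \cite{oono} and to Cai and Wang \cite{cai}. Recent spectral bounds treat a fixed propagation matrix \cite{eddib}, or a state-dependent symmetric operator whose coefficients are bounded below \cite{zhou}. Softmax attention is of neither kind.

\noindent\textbf{Attention.}
Dong et al.~\cite{dong} prove rank collapse on the complete graph for small scores. Wu et al.~\cite{wu23} treat general graphs through the joint spectral radius of stochastic matrices whose edge weights are at least some $\epsilon>0$. For pure attention, Wu et al.~\cite[Theorem~1]{wu24} obtain the explicit bound $C(1-\epsilon^r)^{t/r}$, where $r$ is the radius of the graph. Entrywise lower bounds also underlie the weak ergodicity theorem of \cite{zhao} and the continuous-time bound for dense attention in \cite{hou}.

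\noindent\textbf{Tools.}
Dissipation of variance along an adjoint Markov chain is a standard device in consensus theory \cite{nedic}. Controlling a change of measure by a bounded martingale is familiar from the theory of BMO martingales \cite{kazamaki}. Absorbing quadratic gradient terms with a sufficiently convex function is familiar from harmonic maps \cite{kendall}. Our proofs adapt these ideas to attention. We use the standard entropy inequalities in \cite{blm} and the basic facts on mixing in \cite{lp}.

\subsection{Organization}
Sec.~\ref{sec:back} specifies the models, and Sec.~\ref{sec:heat} compares one attention step with one random walk step. Sec.~\ref{sec:op} gives the spectral results and Sec.~\ref{sec:prob} the probabilistic ones. Sec.~\ref{sec:conn} relates them to earlier work, and Sec.~\ref{sec:sharp} establishes their sharpness. All proofs are in the appendices.

\section{Background}\label{sec:back}
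\textbf{Notations.}
A graph is described by a finite node set $\V$ with at least two nodes and a stochastic matrix $P=(p(u,v))$. For an unweighted graph, $p(u,\cdot)$ is uniform on the neighbors of $u$. Self-loops, edge weights and fixed positional biases are absorbed into $P$. We call the graph \emph{undirected} if $P$ is irreducible and reversible, and then write $\pi$ for its invariant probability measure. The norm $|\cdot|$ is Euclidean. For $h:\V\to\R^d$ and a probability measure $q$,
\[
\Var_q(h)=\E_q|h-\E_qh|^2=\frac12\sum_{u,v}q(u)q(v)|h(u)-h(v)|^2 .
\]
Relative entropy is denoted by $\KL(q\|p)=\sum_v q(v)\log(q(v)/p(v))$.

\noindent\textbf{Graph Diffusion.}
Given a score $\Phi_t(x,y)$, continuous in $(t,x,y)$, the attention matrix $A_t$ has entries
\[
a_t(u,v)=\frac{p(u,v)\exp\Phi_t(h(u,t),h(v,t))}{\sum_{v'}p(u,v')\exp\Phi_t(h(u,t),h(v',t))}.
\]
Writing $h_t=h(\cdot,t)$, nonlinear graph diffusion \cite{grand,zhao} is the equation
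\begin{equation}\label{eq:diff}
\partial_th_t=(A_t-I)h_t,\qquad h_0=X .
\end{equation}
Features stay in the convex hull of their earlier values, so solutions exist for all $t\ge0$. Our statements apply to every solution.

\noindent\textbf{Attention Networks.}
The layered model with step size $\tau\in(0,1]$ is
\begin{equation}\label{eq:layer}
h_{k+1}(u)=\sigma_k\big((\bar A_kh_k)(u)\big),\qquad \bar A_k=(1-\tau)I+\tau A_k,\qquad h_0=X,
\end{equation}
where each $\sigma_k:\R^d\to\R^d$ is $1$-Lipschitz. A GAT layer has $\tau=1$ and, for example, $\sigma_k(x)=\mathrm{ReLU}(W_kx+b_k)$ with $\|W_k\|_2\le1$. We speak of \emph{pure attention} when every $\sigma_k$ is the identity.

\noindent\textbf{Standing Assumption.}
There are a convex set $\Omega\subseteq\R^d$, preserved by the maps $\sigma_k$, and a constant $L$ such that
\begin{equation}\label{eq:lip}
|\Phi_t(x,y)-\Phi_t(x,y')|\le L|y-y'|\qquad\text{for all }t\text{ and all }x,y,y'\in\Omega .
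\end{equation}
With bounded parameters, this holds on $\R^d$ for GAT and GATv2 \cite{gat,gatv2}, and on bounded sets for dot-product attention. Fix $R>0$ such that $\Omega$ contains a segment of length $R$. All inputs are assumed \emph{admissible}, meaning that they take values in $\Omega$ and have diameter at most $R$. Set
\[
\kappa=LR,\qquad B(\kappa)=e^\kappa-1-\kappa,\qquad M=\kappa e^\kappa,\qquad K=600\,e^{5\kappa}.
\]
The diameter $D(t)=\max_{u,v}|h_t(u)-h_t(v)|$ is nonincreasing in both models.

\begin{definition}[Oversmoothing time]
For $\varepsilon\in(0,1)$, let $T(\varepsilon)$ be the infimum of the times $t$ such that $D(t)\le\varepsilon D(0)$ for every solution with admissible input.
\end{definition}

\section{Heat Semigroup and Attention Generator}\label{sec:heat}
A constant score turns \eqref{eq:diff} into the heat equation, whose semigroup is $P_t=e^{t(P-I)}$. For the layered model we put $\bar P=(1-\tau)I+\tau P$ and $P_k=\bar P^k$. In either case define
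\[
\delta(t)=\max_{u,v}\|P_t(u,\cdot)-P_t(v,\cdot)\|_{\TV},\qquad
\tmix(\varepsilon)=\inf\{t:\delta(t)\le\varepsilon\},\qquad \tmix=\tmix(1/4).
\]
On an undirected graph, $\gamma$ is the smallest nonzero eigenvalue of $I-P$, and $\lambda_*$ is the largest modulus of an eigenvalue of $\bar P$ other than $1$. None of these quantities involves attention.

The next proposition bounds the distance from attention to plain averaging by the local variance of the features.

\begin{proposition}\label{prop:row}
Let $h:\V\to\Omega$ have diameter at most $R$, and let $\tau\in(0,1]$. Let $q$ and $p$ be corresponding rows of $\bar A$, computed from $h$, and of $\bar P$. Then
\begin{itemize}
\item[(i)] $\KL(q\|p)\le B(\kappa)\Var_q(h)/R^2$;
\item[(ii)] the density $w=q/p$ satisfies $e^{-\kappa}\le w\le e^\kappa$ and $\E_p(w-1)^2\le M^2\Var_p(h)/R^2$;
\item[(iii)] $|\E_qh-\E_ph|\le M\Var_p(h)/R$.
\end{itemize}
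\end{proposition}

The proof is in Appendix~\ref{app:row}. The case $\tau=1$ describes the rows of $A_t$ in \eqref{eq:diff}. Any positive upper bound on the diameter may serve as $R$, with $\kappa=LR$ changed accordingly.

\section{Operator View for the Rate of Oversmoothing}\label{sec:op}
Throughout this section the graph is undirected. We treat diffusion first, then deep networks, and finally diffusion with extra terms.

\subsection{Ergodicity at the Linear Rate}
The heat semigroup satisfies $\Var_\pi(P_tX)\le e^{-2\gamma t}\Var_\pi(X)$. The usual proof does not apply to \eqref{eq:diff}, because $A_t$ does not preserve $\pi$. We replace the variance by a functional that gives more weight to distant pairs:
\[
\Lyap(h)=\frac12\sum_{u,v}\pi(u)\pi(v)\,|h(u)-h(v)|^2\exp\Big(\frac{2K}{R}|h(u)-h(v)|\Big).
\]

\begin{theorem}\label{thm:gap}
Every solution of \eqref{eq:diff} satisfies $\frac{d}{dt}\Lyap(h_t)\le-2\gamma\Lyap(h_t)$. Consequently,
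\[
\Var_\pi(h_t)\le e^{2K}e^{-2\gamma t}\Var_\pi(X)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}.

\begin{remark}
For one fixed graph, linearizing at a constant state suggests the asymptotic rate $\gamma$, but gives no information on when that regime begins. Theorem~\ref{thm:gap} says that the entire nonlinear transient costs at most $K/\gamma$ units of time, on every graph. The Dirichlet energy $\frac12\sum_{u,v}\pi(u)p(u,v)|h(u)-h(v)|^2$ is at most $2\Var_\pi(h)$, so it decays at the same rate.
\end{remark}

\subsection{Deep Attention Networks}
With a constant score, \eqref{eq:layer} is a graph convolutional network, and the argument of \cite{oono,cai} gives $\Var_\pi(h_k)\le\lambda_*^{2k}\Var_\pi(X)$. Attention does not change this exponent.

\begin{theorem}\label{thm:layers}
Suppose $\lambda=\max\{\lambda_*,1/2\}<1$. There is a constant $C_\kappa$, depending only on $\kappa$, such that every network \eqref{eq:layer} satisfies
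\[
\Var_\pi(h_k)\le C_\kappa\big(1+k(1-\lambda^2)\big)\,\lambda^{2k}\,\Var_\pi(X)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:layers}. Some floor on $\lambda$ is necessary. The complete graph with self-loops has $\lambda_*=0$ when $\tau=1$, yet one attention layer need not make the features constant.

\subsection{Strength of an Ergodicity Breaking Term}
Source and reaction terms are the usual remedies for oversmoothing \cite{grandpp,acmp,gread}. Consider
\begin{equation}\label{eq:react}
\partial_th_t(u)=\big((A_t-I)h_t\big)(u)+\mathcal C_t(h_t(u))+g_t(u),
\end{equation}
with $\mathcal C$ and $g$ continuous. We say that the reaction has \emph{strength} at most $\Lambda\ge0$ if $\langle\mathcal C_t(x)-\mathcal C_t(y),x-y\rangle\le\Lambda|x-y|^2$ on $\Omega$. Write $\sd=\Var_\pi^{1/2}$.

\begin{theorem}\label{thm:break}
Let a solution of \eqref{eq:react} remain in $\Omega$ with diameter at most $R$, and put $\gamma'=\gamma-(1+K)\Lambda$. Then
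\[
\sd(h_t)\le e^Ke^{-\gamma't}\sd(X)+(1+K)e^K\int_0^te^{-\gamma'(t-s)}\sd(g_s)\,ds .
\]
In particular, if $g=0$ and $\Lambda<\gamma/(1+K)$, the solution oversmooths exponentially fast.
\end{theorem}

The proof is in Appendix~\ref{app:break}. The order $\gamma$ is correct on every graph: for a constant score and $\mathcal C(x)=\gamma x$, an eigenfunction of $I-P$ with eigenvalue $\gamma$ is a nonconstant stationary solution.

\section{Probability View for the Time of Oversmoothing}\label{sec:prob}
We now control the largest difference between two nodes. Until Sec.~\ref{sec:cutoff}, the matrix $P$ is arbitrary, so directed graphs and attention masks are included.

\subsection{The Attention Walk}
Fix a solution, times $t,s\ge0$ and a node $u$. The \emph{attention walk} $(\xi_r)_{0\le r\le s}$ starts at $u$ and follows the attention weights backward in time. For \eqref{eq:diff}, it moves according to $A_{t+s-r}$ whenever a rate-one Poisson clock rings at time $r$. For pure attention, it uses $\bar A_{t+s-1},\dots,\bar A_t$ in turn. Let $\mu^u$ be the law of $\xi_s$. Let $\mathbb Q^u$ be the law of the whole path, and $\mathbb P^u$ the corresponding law for a constant score.

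\begin{theorem}\label{thm:entropy}
For \eqref{eq:diff} and for pure attention, $h_{t+s}(u)=\E_{\mu^u}h_t$, and
\[
\KL\big(\mu^u\,\|\,P_s(u,\cdot)\big)\le\KL(\mathbb Q^u\|\mathbb P^u)\le\frac{B(\kappa)}{R^2}\Var_{\mu^u}(h_t)\le\frac{B(\kappa)}2 .
\]
If $D(t)>0$, the same holds with $D(t)$ and $LD(t)$ in place of $R$ and $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:entropy}. A fixed perturbation of an irreducible chain produces relative entropy that grows linearly in $s$. The bound above does not grow at all.

\subsection{Oversmoothing Time and Mixing Time}
If the diameter barely decreases over an interval, the variance in Theorem~\ref{thm:entropy} is small. The attention walk is then close to the ordinary walk, and so it mixes. This dichotomy yields the following result, proved in Appendix~\ref{app:mix}.

\begin{theorem}\label{thm:mix}
Consider \eqref{eq:diff} or pure attention on any graph. If $D(t)>0$, the ratio $\rho=D(t+s)/D(t)$ satisfies
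\begin{equation}\label{eq:rho}
\rho\le\delta(s)+\sqrt{B\big(LD(t)\big)\,(1-\rho^2)} .
\end{equation}
Moreover, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:T}
\tmix(\varepsilon)\le T(\varepsilon)\le\Big(163\,\frac{e^\kappa}{1+\kappa}+\big\lceil\log_2(1/\varepsilon)\big\rceil\Big)\,\tmix .
\end{equation}
\end{theorem}

\subsection{Cutoff}\label{sec:cutoff}
A sequence of graphs has \emph{cutoff} at times $t_n\to\infty$ if $\delta_n(ct_n)\to1$ for $0<c<1$ and $\delta_n(ct_n)\to0$ for $c>1$. Depths are rounded down in the layered model. On such graphs, attention does not even change the leading constant of the oversmoothing time.

\begin{theorem}\label{thm:cutoff}
Consider undirected graphs with cutoff at $t_n$, with arbitrary scores and feature dimensions, and with $\kappa$ fixed. For \eqref{eq:diff} and for pure attention,
\[
\sup\frac{D(ct_n)}{R}\longrightarrow
\begin{cases}1,&0<c<1,\\ 0,&c>1,\end{cases}
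\]
where the supremum is over solutions with admissible input. The conclusion for $c>1$ holds for all networks \eqref{eq:layer}.
\end{theorem}

The proof is in Appendix~\ref{app:cutoff}. For example, Lubetzky and Sly \cite{ls} proved that, for fixed $r\ge3$, the discrete-time simple random walk on a random $r$-regular graph with $n$ nodes has cutoff at $\frac{r}{r-2}\log_{r-1}n$ with high probability. To leading order, every network \eqref{eq:layer} with $\tau=1$ on these graphs has oversmoothed by that depth, and pure attention needs that depth on some inputs.

\section{Connections to Existing Works}\label{sec:conn}
\subsection{Depth of Oversmoothing}
Theorem~1 of \cite{wu24} concerns the dynamics $H_{k+1}=A_kH_kW_k$, with bounded query and key matrices and bounded products $\Pi_k=W_0\cdots W_{k-1}$. Write $H_k=Y_k\Pi_k$ with $Y_{k+1}=A_kY_k$ and $Y_0=H_0$. Then $Y_k$ follows pure attention with uniformly bounded bilinear scores, so Theorem~\ref{thm:mix} applies under the same hypotheses. It replaces the depth scale $r\epsilon^{-r}$ of that theorem by a $\kappa$-dependent multiple of $\tmix$. On a path, this improves an exponential bound to a quadratic one.

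Theorem~\ref{thm:layers} excludes the slower exponent left open in \cite{wu23}, for Lipschitz scores and nonexpansive layers. The two sets of hypotheses are not nested. That work allows merely continuous scores and assumes bounded products of the entrywise absolute values of the weights. We allow biases and arbitrary weights of spectral norm at most one.

\subsection{The Smoothed Feature}
For linear diffusion, Zhao et al.~\cite{zhao} identify the limit as an average of the inputs under an invariant measure. Theorem~\ref{thm:entropy} gives a nonlinear counterpart on undirected graphs. Take $t=0$ and let $s\to\infty$ along a subsequence on which $\mu^u$ converges. The common limit of the features in \eqref{eq:diff} is then $\E_\mu X$, for an input-dependent probability measure $\mu$ with $\KL(\mu\|\pi)\le B(\kappa)/2$.

\subsection{Relief of Oversmoothing}
The ergodicity-breaking condition of \cite{zhao} asks that the extra term not annihilate nonzero constants. Theorem~\ref{thm:break} shows that this qualitative condition is not sufficient. A reaction shared by all nodes must also have strength of order $\gamma$ if it is to keep bounded features apart.

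\section{Verification of Sharpness}\label{sec:sharp}
The three statements below are proved in Appendix~\ref{app:sharp}. The first shows that no score improves on the worst-case linear rates.

\begin{proposition}\label{prop:lin}
Consider \eqref{eq:diff} or pure attention, with any graph and any score satisfying \eqref{eq:lip}. Taking suprema over solutions with nonconstant admissible input, $\sup D(t)/D(0)\ge\delta(t)$. On undirected graphs, $\sup\Var_\pi(h_t)/\Var_\pi(X)$ is at least $e^{-2\gamma t}$ for \eqref{eq:diff} and at least $\lambda_*^{2t}$ for pure attention.
\end{proposition}

The second concerns the dependence on $\kappa$.

\begin{proposition}\label{prop:two}
Let $\V=\{1,2\}$ and $p(1,2)=p(2,1)=\theta\in(0,1/2]$. Let $\Omega=\R$ and $\Phi(x,y)=-L|x-y|$ with $L>0$. There is an absolute constant $c>0$ such that \eqref{eq:diff} satisfies
\[
T(\varepsilon)\ge c\Big(\frac{e^\kappa}{1+\kappa}+\log\frac1\varepsilon\Big)\tmix\qquad\text{for all }\varepsilon\le1/2 .
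\]
Moreover, \eqref{eq:react} with $g=0$ has a stationary solution of diameter $R$ for a reaction of strength at most $2e^{-\kappa}\gamma$.
\end{proposition}

Thus the upper bound in \eqref{eq:T} is optimal up to an absolute constant. In this example $\Var_\pi(h_t)=D(t)^2/4$, so the constant $K$ in Theorems~\ref{thm:gap} and~\ref{thm:break} must also grow exponentially in $\kappa$.

The third shows that our results depend on attention being recomputed. They cannot be deduced from entrywise bounds on the attention matrix.

\begin{proposition}\label{prop:frozen}
On the path $\{-n,\dots,n\}$ with self-loops, there are a bilinear score and an input in $\R^3$, with $L=1$ and $R=\sqrt7$, for which the frozen diffusion $\partial_th_t=(A_0-I)h_t$ satisfies
\[
D(t)\ge2-4(1+t)e^{-\sqrt3(n-1)} .
\]
For the same score, \eqref{eq:diff} has $T(\varepsilon)=O(n^2\log(2/\varepsilon))$.
\end{proposition}

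\section{Conclusions and Limitations}
For Lipschitz scores, the time scale of oversmoothing is set by the graph. Attention leaves the spectral exponent unchanged, multiplies the oversmoothing time by at most $O(e^\kappa/(1+\kappa))$, and does not move a cutoff.

The bounds are most informative when $\kappa$ is moderate and the graph is large. We have not optimized the exponent $5$ in $K$. In Theorem~\ref{thm:layers}, the constant $C_\kappa$ is very large, and we do not know whether the factor $1+k(1-\lambda^2)$ is needed. Expanding weight matrices and normalization layers are outside the scope of the theorems.

\appendix
\section{Proofs for Sec.~\ref{sec:heat} and \ref{sec:op}}
Rescaling the features, and the score with them, leaves $\kappa$ unchanged. In this appendix we therefore take $R=1$ and $L=\kappa$. We write $\omega=e^{-\kappa}$.

\subsection{Proof of Proposition~\ref{prop:row}}\label{app:row}
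\begin{proof}
We may assume $\kappa>0$, since otherwise $q=p$. First let $\tau=1$. Then $q\propto pe^{\varphi}$, where
\[
|\varphi(v)-\varphi(v')|\le\kappa|h(v)-h(v')|\le\kappa .
\]
Put $\zeta=\E_q\varphi-\varphi$, so that $\zeta\le\kappa$ and $\E_q\zeta=0$. Since $p=qe^{-\varphi}/\E_qe^{-\varphi}$, we have $\KL(q\|p)=\log\E_qe^\zeta$. The function $(e^z-1-z)/z^2$ is increasing on $\R$, so, as in Bennett's inequality,
\[
\KL(q\|p)\le\E_q(e^\zeta-1-\zeta)\le\frac{B(\kappa)}{\kappa^2}\Var_q(\varphi)\le B(\kappa)\Var_q(h).
\]
The last step uses the pairwise formula for the variance.

Next, $w=e^\varphi/\E_pe^\varphi$ lies in $[e^{-\kappa},e^\kappa]$. Hence $|w(v)-w(v')|\le e^\kappa|\varphi(v)-\varphi(v')|\le M|h(v)-h(v')|$, and the pairwise formula gives (ii).

For $\tau<1$, both rows are mixed with the same point mass, which preserves the bounds on $w$. By joint convexity, $\KL(q\|p)$ and $\E_p(w-1)^2$ are at most $\tau$ times their values for $\tau=1$. By concavity, the two variances are at least $\tau$ times theirs. This proves (i) and (ii) in general.

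Finally, $\E_qh-\E_ph=\E_p[(w-1)(h-\E_ph)]$, so (iii) follows from (ii) and Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Define
\[
\Theta(x)=e^{K|x|}x,\qquad F(x)=|\Theta(x)|^2,\qquad b(r)=re^{2Kr}.
\]
The function $F$ is $C^1$, with $\nabla F(x)=2(1+K|x|)e^{2K|x|}x$. The main step is an inequality for a single edge whose two directions carry different weights.

\begin{lemma}\label{lem:edge}
Let $|x|,|y|\le1$ and $w,w'\in[\omega,1/\omega]$. Put $\Delta=|x-y|$ and
\[
S=w\langle\nabla F(x),x-y\rangle+w'\langle\nabla F(y),y-x\rangle .
\]
Then
\[
S\ge2|\Theta(x)-\Theta(y)|^2+\frac{46}{\omega}\Big\{b(|x|)\big[M^2\Delta^2-(w-1)^2\big]+b(|y|)\big[M^2\Delta^2-(w'-1)^2\big]\Big\}.
\]
\end{lemma}

\begin{proof}
By symmetry assume $r=|x|\le s=|y|$. The case $s=0$ is trivial, so let $s>0$. Put
\[
\ell=s-r,\qquad Z=\Delta^2-\ell^2=2(rs-\langle x,y\rangle),\qquad \psi(r)=re^{Kr},\qquad f=\psi^2 .
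\]
Then $f'(r)=2(1+Kr)b(r)$, so $2b\le f'\le4Kb$ on $[0,1]$. Below, $\sum^*$ denotes the sum of an expression in $(r,w)$ and the same expression in $(s,w')$.

We have $\langle x,x-y\rangle=-r\ell+Z/2$ and $\langle y,y-x\rangle=s\ell+Z/2$. Hence $S=S_{\rm rad}+S_{\rm ang}$, where
\[
S_{\rm rad}=\ell\big(w'f'(s)-wf'(r)\big),\qquad S_{\rm ang}=\sum\nolimits^*w(1+Kr)e^{2Kr}Z .
\]
Similarly,
\begin{equation}\label{eq:theta}
|\Theta(x)-\Theta(y)|^2=(\psi(s)-\psi(r))^2+e^{K(r+s)}Z .
\end{equation}

\emph{Angular part.} Since $\ell\le\Delta\le r+s$, we have $0\le Z=(\Delta-\ell)(\Delta+\ell)\le4r\Delta\le4s\Delta$. Therefore
\[
w(1+Kr)e^{2Kr}Z\ge e^{2Kr}Z+b(r)\big[\omega KZ-4\Delta|w-1|\big],
\]
and likewise for $(s,w')$. Using $e^{2Kr}+e^{2Ks}\ge2e^{K(r+s)}$, we obtain
\begin{equation}\label{eq:ang}
S_{\rm ang}\ge2e^{K(r+s)}Z+\sum\nolimits^*b(r)\big[\omega KZ-2\Delta^2-2(w-1)^2\big].
\end{equation}

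\emph{Radial part.} We claim that
\begin{equation}\label{eq:rad}
S_{\rm rad}-2(\psi(s)-\psi(r))^2\ge\sum\nolimits^*b(r)\Big[\frac{\omega K}{22}\ell^2-\frac{44}{\omega}(w-1)^2\Big].
\end{equation}

Suppose first that $K\ell\ge4/\omega$. Then
\[
wf'(r)\le\omega^{-1}e^{-8/\omega}f'(s)\le\frac{\omega}{32}f'(s),\qquad
2\psi(s)^2\le\frac{f'(s)}K\le\frac\omega4\,\ell f'(s).
\]
So the left side of \eqref{eq:rad} is at least $\frac\omega2\ell f'(s)\ge\omega K\ell^2b(s)$. As $b(s)\ge b(r)$, this proves \eqref{eq:rad}.

Suppose now that $K\ell<4/\omega$. By Cauchy--Schwarz and $\psi''\ge K\psi'$,
\[
\ell\big(f'(s)-f'(r)\big)=2\ell\int_r^s(\psi'^2+\psi\psi'')\ge2(\psi(s)-\psi(r))^2+K\ell\big(f(s)-f(r)\big).
\]
Put $z=\ell f'(s)/f(s)=2\ell/s+2K\ell$, so that $1+z\le11/\omega$. Since $f$ is log-concave, $f(r)\le e^{-z}f(s)$. Thus
\[
f(s)-f(r)\ge\frac{z}{1+z}f(s)\ge\frac{\omega\ell}{11}f'(s)\ge\frac{\omega\ell}{22}\big(f'(r)+f'(s)\big).
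\]
The left side of \eqref{eq:rad} is therefore at least
\[
\sum\nolimits^*f'(r)\Big[\frac{\omega K}{22}\ell^2-\ell|w-1|\Big]
\ge\sum\nolimits^*f'(r)\Big[\frac{\omega K}{44}\ell^2-\frac{11}{\omega K}(w-1)^2\Big].
\]
Now $2b\le f'\le4Kb$ gives \eqref{eq:rad}.

\emph{Conclusion.} Adding \eqref{eq:ang} and \eqref{eq:rad}, and using \eqref{eq:theta} and $Z+\ell^2=\Delta^2$, we get
\[
S\ge2|\Theta(x)-\Theta(y)|^2+\sum\nolimits^*b(r)\Big[\Big(\frac{\omega K}{22}-2\Big)\Delta^2-\frac{46}\omega(w-1)^2\Big].
\]
Finally, $\omega K/22-2\ge25e^{4\kappa}\ge46\kappa^2e^{3\kappa}=46M^2/\omega$, because $\kappa^2e^{-\kappa}\le4e^{-2}<25/46$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix a time and omit it from the notation. Fix a node $v$. Put $x_u=h(u)-h(v)$, and put $w(u,u')=a(u,u')/p(u,u')$ on edges. Let $S(u,u')$ be the quantity in Lemma~\ref{lem:edge} for the points $x_u,x_{u'}$ and the weights $w(u,u'),w(u',u)$. By reversibility,
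\[
I_v:=\sum_u\pi(u)\big\langle\nabla F(x_u),(Ah-h)(u)\big\rangle=-\frac12\sum_{u,u'}\pi(u)p(u,u')S(u,u').
\]
For each $u$, Proposition~\ref{prop:row}(ii) gives
\[
\sum_{u'}p(u,u')\big[M^2|x_u-x_{u'}|^2-(w(u,u')-1)^2\big]\ge0 .
\]
So the first term in braces in Lemma~\ref{lem:edge} has a nonnegative sum against $\pi(u)p(u,u')$. By reversibility, so does the second. Write $J(u,v)=\Theta(h(u)-h(v))$. The lemma and the Poincar\'e inequality for $P$ yield
\[
I_v\le-\sum_{u,u'}\pi(u)p(u,u')|J(u,v)-J(u',v)|^2\le-2\gamma\Var_\pi(J(\cdot,v)).
\]

Let $j(v)=\E_\pi J(\cdot,v)$. Since $J$ is antisymmetric, $j$ has mean zero. The projections of $J$ in $L^2(\pi\otimes\pi)$ onto mean-zero functions of $v$ and of $u$ are $j(v)$ and $-j(u)$. These two subspaces are orthogonal, so $2\|j\|^2\le\|J\|^2$. Hence
\[
\sum_v\pi(v)\Var_\pi(J(\cdot,v))=\|J\|^2-\|j\|^2\ge\tfrac12\|J\|^2=\Lyap(h).
\]
As $\nabla F$ is odd, $\frac d{dt}\Lyap=\sum_v\pi(v)I_v\le-2\gamma\Lyap$. The variance bound follows from $\Var_\pi\le\Lyap\le e^{2K}\Var_\pi$.
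\end{proof}

\subsection{Proof of Theorem~\ref{thm:layers}}\label{app:layers}
Put $\beta=B(\kappa)+1$ and $\Psi(x)=e^{\beta|x|^2}-1$. On the unit ball, $|x|^2\le\Psi(x)\le e^\beta|x|^2$. This function satisfies a form of Jensen's inequality with different measures on its two sides.

\begin{lemma}\label{lem:jensen}
If $G$ is $\R^d$-valued and $\KL(q\|p)\le B(\kappa)\Var_q(G)$, then $\Psi(\E_qG)+\Var_q(G)\le\E_p\Psi(G)$.
\end{lemma}

\begin{proof}
The variational formula for relative entropy gives
\[
\log\E_pe^{\beta|G|^2}\ge\beta\,\E_q|G|^2-\KL(q\|p)\ge\beta|\E_qG|^2+\Var_q(G).
\]
Exponentiate, and use $e^{a+a'}\ge e^a+a'$ for $a,a'\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layers}]
We work on $\V\times\V$ with the kernel $Q=\bar P\otimes\bar P$, and $\E$ denotes expectation under $\pi\otimes\pi$. On mean-zero functions, $Q$ has $L^2$ norm at most $\lambda$. Define
\[
G_k(u,v)=h_k(u)-h_k(v),\qquad m_k=(\bar A_k\otimes\bar A_k)G_k,\qquad \Gamma_k=Q|G_k|^2-|QG_k|^2 .
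\]
Since $\sigma_k$ is $1$-Lipschitz, $|G_{k+1}|\le|m_k|\le1$. For product measures, both the relative entropy and the variance of $G_k$ are sums over the two factors. Proposition~\ref{prop:row} and Lemma~\ref{lem:jensen} therefore give, pointwise,
\begin{equation}\label{eq:key}
\Psi(m_k)+\omega\Gamma_k\le Q\Psi(G_k),\qquad |m_k-QG_k|\le M\Gamma_k .
\end{equation}
In the first inequality we also used $\Var_q\ge\omega\Var_p$ in each factor, which follows from $q\ge\omega p$. Set
\[
\alpha=1-\lambda^2,\quad x_k=\E|G_k|^2,\quad y_k=\E\Psi(G_k)^2,\quad z_k=\E\Psi(G_k),\quad e_k=\E\big[|m_k|^2\Gamma_k\big].
\]
Then $x_k=2\Var_\pi(h_k)$. Since $G_k$ has mean zero, $\E\Gamma_k=x_k-\E|QG_k|^2\ge\alpha x_k$.

\emph{Step 1: a crude rate.} Let $c=\omega e^{-\beta}$. Averaging the first inequality of \eqref{eq:key} gives $z_{k+1}\le z_k-\omega\alpha x_k\le(1-c\alpha)z_k$. Since $z_0\le e^\beta$ and $z_k\le e^\beta x_k$,
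\begin{equation}\label{eq:crude}
z_k^2\le e^{2\beta}(1-c\alpha)^kx_k .
\end{equation}

\emph{Step 2: summing the errors.} Square the same inequality and average. This gives
\[
y_{k+1}+2\omega e_k\le\E\big(Q\Psi(G_k)\big)^2\le\lambda^2y_k+\alpha z_k^2 .
\]
Multiply by $\lambda^{-2(k+1)}$ and sum over $k<N$. Using $y_0\le e^{2\beta}x_0$, $\lambda^{-2}\le4$ and \eqref{eq:crude}, we obtain
\begin{equation}\label{eq:sum}
2\omega\sum_{k<N}\lambda^{-2(k+1)}e_k\le e^{2\beta}\Big(x_0+4\sum_{k<N}\alpha(1-c\alpha)^k\lambda^{-2k}x_k\Big).
\end{equation}

\emph{Step 3: the exact exponent.} For $\eta\in(0,1]$, the second inequality of \eqref{eq:key} gives
\[
|m_k|^2\le|QG_k|^2+2M|m_k|\Gamma_k\le|QG_k|^2+\eta\Gamma_k+\eta^{-1}M^2|m_k|^2\Gamma_k .
\]
Hence
\[
x_{k+1}\le x_k-(1-\eta)\E\Gamma_k+\eta^{-1}M^2e_k\le\lambda^2(1+4\eta\alpha)x_k+\eta^{-1}M^2e_k .
\]
Fix $N$ and take $\eta=1/(1+\alpha N)$, so that $(1+4\eta\alpha)^N\le e^4$. Iterating,
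\[
\lambda^{-2N}x_N\le e^4\Big(x_0+M^2(1+\alpha N)\sum_{k<N}\lambda^{-2(k+1)}e_k\Big).
\]
Let $\hat x_k=\lambda^{-2k}x_k/(1+\alpha k)$. By \eqref{eq:sum}, there is $C$ depending only on $\kappa$ such that, for all $N$,
\[
\hat x_N\le Cx_0+C\sum_{k<N}\alpha(1+\alpha k)(1-c\alpha)^k\,\hat x_k .
\]
We have $\sum_{k\ge0}\alpha(1+\alpha k)(1-c\alpha)^k\le c^{-1}+c^{-2}\le2c^{-2}$. The discrete Gronwall inequality now gives $\hat x_N\le Ce^{2C/c^2}x_0$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:break}}\label{app:break}
\begin{proof}
The computation in Appendix~\ref{app:gap} uses only the current features. So the diffusion term of \eqref{eq:react} contributes at most $-2\gamma\Lyap$ to $\frac d{dt}\Lyap$. With $x=h(u)-h(v)$, the remaining terms contribute
\[
\sum_{u,v}\pi(u)\pi(v)(1+K|x|)e^{2K|x|}\big\langle x,\ \mathcal C(h(u))-\mathcal C(h(v))+g(u)-g(v)\big\rangle .
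\]
Since $|x|\le1$, Cauchy--Schwarz bounds this by $2(1+K)\Lambda\Lyap+2(1+K)e^K\Lyap^{1/2}\sd(g)$. Thus, wherever $\Lyap>0$,
\[
\frac d{dt}\Lyap^{1/2}\le-\gamma'\Lyap^{1/2}+(1+K)e^K\sd(g_t).
\]
Integrate from time $0$, or from the last zero of $\Lyap$ if there is one, and use $\sd(h)\le\Lyap(h)^{1/2}\le e^K\sd(h)$.
\end{proof}

\section{Proofs for Sec.~\ref{sec:prob}}
\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
\begin{proof}
Consider \eqref{eq:diff}. Put $f_r=h_{t+s-r}$ and $q_r=a_{t+s-r}(\xi_r,\cdot)$. The space-time generator of the attention walk is $\mathcal D=\partial_r+A_{t+s-r}-I$. Equation \eqref{eq:diff} gives
\[
\mathcal Df_r=0,\qquad \mathcal D|f_r|^2(v)=\sum_{v'}a_{t+s-r}(v,v')|f_r(v')-f_r(v)|^2 .
\]
By Dynkin's formula, $h_{t+s}(u)=\E_{\mu^u}h_t$ and
\[
\Var_{\mu^u}(h_t)=\E\int_0^s\mathcal D|f_r|^2(\xi_r)\,dr\ge\E\int_0^s\Var_{q_r}(f_r)\,dr .
\]
Record all rings of the Poisson clock as part of the path, which can only increase the relative entropy. The clock has the same law for both walks. The log-likelihood ratio is therefore the sum, over the ring times $r$, of $\log\big(a_{t+s-r}(\xi_{r-},\xi_r)/p(\xi_{r-},\xi_r)\big)$. Taking expectations and applying Proposition~\ref{prop:row}(i),
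\[
\KL(\mathbb Q^u\|\mathbb P^u)\le\E\int_0^s\KL\big(q_r\|p(\xi_r,\cdot)\big)\,dr\le\frac{B(\kappa)}{R^2}\Var_{\mu^u}(h_t).
\]

For pure attention, put $q_r=\bar A_{t+s-r-1}(\xi_r,\cdot)$. Then $f_r(\xi_r)$ is a martingale whose increments have conditional variance $\Var_{q_r}(f_{r+1})$. The expectations of these variances sum to $\Var_{\mu^u}(h_t)$. The chain rule for relative entropy and Proposition~\ref{prop:row}(i) give the same bound as before.

The first inequality of the theorem is data processing, and the last follows from the pairwise formula for the variance. Only features at times in $[t,t+s]$ were used. They have diameter at most $D(t)$, which proves the final assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}
\begin{proof}
Write $D=D(t)$ and $B=B(LD)$. Choose $u,v$ with $|h_{t+s}(u)-h_{t+s}(v)|=\rho D$. Put $V_u=\Var_{\mu^u}(h_t)/D^2$, and define $V_v$ likewise. For independent $\xi\sim\mu^u$ and $\xi'\sim\mu^v$,
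\[
\rho^2+V_u+V_v=D^{-2}\,\E|h_t(\xi)-h_t(\xi')|^2\le1 .
\]
An optimal coupling of $\mu^u$ and $\mu^v$ shows that $\rho\le\|\mu^u-\mu^v\|_{\TV}$. By the triangle inequality, Pinsker's inequality and Theorem~\ref{thm:entropy},
\[
\rho\le\delta(s)+\sqrt{BV_u/2}+\sqrt{BV_v/2}\le\delta(s)+\sqrt{B(V_u+V_v)} .
\]
This proves \eqref{eq:rho}.

For the upper bound in \eqref{eq:T}, assume $\tmix<\infty$ and divide time into windows of length $\tmix$. Let $\kappa_j=LD(j\tmix)$. Call window $j$ \emph{slow} if $D((j+1)\tmix)>\frac12D(j\tmix)$. In a slow window, \eqref{eq:rho} gives $1/16<2B(\kappa_j)(1-\rho)$. Hence $\kappa_j>0$ and
\[
\kappa_j-\kappa_{j+1}\ge\frac{\kappa_j}{32B(\kappa_j)} .
\]
The function $B(x)/x$ is increasing for $x>0$. So the number of slow windows with $\kappa_j\in(x-1,x]$ is at most
\[
1+\frac{32B(x)}x\le\frac{65\,e^x}{1+x},
\]
where we used $1+x\le e^x$ and $(1+x)B(x)\le2xe^x$. Sum this over the positive values $x=\kappa-i$, $i=0,1,\dots$. Since $(1+\kappa)/(1+\kappa-i)\le1+i$, the total number of slow windows is at most
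\[
\frac{65\,e^\kappa}{1+\kappa}\sum_{i\ge0}(1+i)e^{-i}\le\frac{163\,e^\kappa}{1+\kappa}.
\]
Every other window at least halves the diameter, which gives the upper bound. The lower bound follows from Proposition~\ref{prop:lin}, whose proof does not use this theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cutoff}}\label{app:cutoff}
\begin{proof}
Normalize $R=1$ and omit the index $n$ where possible.

\emph{The case $c>1$.} Let $G_t(u,v)=h_t(u)-h_t(v)$. We have the pointwise bound
\[
\Psi(G_{t+s})\le(P_s\otimes P_s)\Psi(G_t).
\]
For \eqref{eq:layer} it follows by iterating \eqref{eq:key}. For \eqref{eq:diff} it follows from Theorem~\ref{thm:entropy} and Lemma~\ref{lem:jensen} with $q=\mu^u\otimes\mu^v$. Every row of $P_s\otimes P_s$ is within total variation distance $2\delta(s)$ of $\pi\otimes\pi$. Since $|x|^2\le\Psi(x)\le e^\beta|x|^2$ on the unit ball,
\begin{equation}\label{eq:cut}
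D(t+s)^2\le2e^\beta\big(\Var_\pi(h_t)+\delta(s)\big).
\end{equation}
Take $t=(c-1)t_n/2$ and $s=(c+1)t_n/2$, so that $\delta(s)\to0$. Applying the semigroup to an eigenfunction shows that $\delta(r)\ge e^{-\gamma r}$ in continuous time and $\delta(k)\ge\lambda_*^k$ in discrete time. Cutoff thus forces $\gamma t_n\to\infty$, respectively $(1-\lambda^2)t_n\to\infty$. By Theorem~\ref{thm:gap} or Theorem~\ref{thm:layers}, $\Var_\pi(h_t)\to0$ uniformly over admissible inputs. Now \eqref{eq:cut} gives the claim.

\emph{The case $c<1$.} Let $s=ct_n$, and choose $\eta_n\to0$ with $\eta_n>0$ and $\delta(s)\ge1-\eta_n$. There are nodes $u,v$ and a set $U\subseteq\V$ with $P_s(u,U^c)\le\eta_n$ and $P_s(v,U)\le\eta_n$. Let $X$ equal one endpoint of a unit segment in $\Omega$ on $U$, and the other endpoint on $U^c$.

Any probability measures $\mu,\nu$ and any set $E$ satisfy $\mu(E)\log(1/\nu(E))\le\KL(\mu\|\nu)+\log2$. Theorem~\ref{thm:entropy} with $t=0$ therefore gives
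\[
D(s)\ge1-\mu^u(U^c)-\mu^v(U)\ge1-\frac{B(\kappa)+2\log2}{\log(1/\eta_n)}\longrightarrow1 .\qedhere
\]
\end{proof}

\section{Proofs for Sec.~\ref{sec:sharp}}\label{app:sharp}
\subsection{Proof of Proposition~\ref{prop:lin}}
\begin{proof}
By Proposition~\ref{prop:row}(iii), attention averaging and plain averaging differ by at most $MD(0)^2/R$ at every node and time. Duhamel's formula, or its discrete version, gives
\[
\max_u|h_t(u)-P_tX(u)|\le tMD(0)^2/R .
\]
Let $x_0$ be the midpoint of a segment in $\Omega$, and let $e$ be its unit direction. For $f:\V\to\R$ and small $\eta>0$, the input $X=x_0+\eta fe$ is admissible, and $h_t=x_0+\eta(P_tf)e+O(\eta^2)$. Take $f$ to be the indicator of a set attaining $\delta(t)$, or an eigenfunction corresponding to $\gamma$ or $\lambda_*$, and let $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}
\begin{proof}
Here $\gamma=2\theta$ and $\delta(t)=e^{-\gamma t}$, so $\tmix=\gamma^{-1}\log4$. For the input $(-R/2,R/2)$, equation \eqref{eq:diff} gives
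\[
D'=-\frac{\gamma D}{1+(1-\theta)(e^{LD}-1)} .
\]
Substituting $x=LD$, and using $\theta\le1/2$ and $\varepsilon\le1/2$,
\[
\gamma\,T(\varepsilon)\ge\int_{\varepsilon\kappa}^\kappa\frac{1+(1-\theta)(e^x-1)}x\,dx\ge\log\frac1\varepsilon+\frac12\int_{\kappa/2}^\kappa\frac{e^x-1}x\,dx .
\]
For $\kappa\ge2$, the last integral is at least $(e^{\kappa-1}-1)/\kappa$. For $\kappa<2$, the quantity $e^\kappa/(1+\kappa)$ is at most a constant multiple of $\log(1/\varepsilon)$. This proves the first claim.

For the second, the same input is stationary for $\mathcal C(x)=\Lambda x$ with $\Lambda=\gamma/(\theta+(1-\theta)e^\kappa)\le2e^{-\kappa}\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:frozen}}
\begin{proof}
Take
\[
X(u)=\Big(\cos\frac{2\pi|u|}3,\ \sin\frac{2\pi|u|}3,\ \operatorname{sgn}u\Big),\qquad\Phi(x,y)=x_1y_2-x_2y_1 .
\]
Let $\Omega$ be the product of the triangle spanned by the cube roots of unity with $[-1,1]$. It has diameter $\sqrt7$, and \eqref{eq:lip} holds on it with $L=1$.

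For $0<|u|<n$, the outward neighbor of $u$ has score $\sqrt3/2$ and the inward neighbor has score $-\sqrt3/2$. Hence $\phi(u)=e^{-\sqrt3|u|}$ satisfies $(A_0-I)\phi=0$ at these nodes. At $\pm n$ we have $(A_0-I)\phi\le e^{-\sqrt3(n-1)}$. By optional stopping, the chain with generator $A_0-I$ started at $\pm n$ reaches $0$ by time $t$ with probability at most $\eta=(1+t)e^{-\sqrt3(n-1)}$. So the third coordinate of the frozen solution is at least $1-2\eta$ at $n$ and at most $-1+2\eta$ at $-n$. This gives the lower bound on $D(t)$.

The last assertion follows from Theorem~\ref{thm:mix}, since the path has $\tmix=O(n^2)$.
\end{proof}

\end{document}
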